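\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,xspace}

\newcommand{\flamecast}{FLaMECaST\xspace}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\len}{len}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{A Short Hardness Proof for Flow-weighted Layered\\
Euclidean Capacitated Steiner Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the \flamecast problem, $n$ sources in the plane have to be joined to sinks
by a layered forest with a capacity for each layer, where an edge serving
$\ell$ sources costs $\ell^\alpha$ per unit of length. Bl\"asius, Cs\"ore,
G\"ottlicher, Schmidt and Yi proved that it is NP-hard to approximate within
certain factors close to $1$ if $\alpha<1$ and there is an intermediate layer.
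They use planar gadgets for general instances and two further arguments for
sources on a circle. We derive all of their hardness theorems from one
reduction with a short, elementary analysis. For at least one intermediate
layer, $\alpha\in[0,1)$ and every fixed $\varepsilon>0$, we show that it is
NP-hard to achieve the factor $1+(1-\alpha)/n^{\varepsilon}$, even if the
sources lie on a circle and the sinks at its center. The capacities and the
number of sinks are part of the input. The exponent $\alpha$ may depend on $n$,
which also settles the range of exponents that was left open for circular
instances.
\end{abstract}

\section{Introduction}

In a solar farm, the current from many panels is collected in several stages
before it reaches a transformer. Each component on the way can serve only a
limited number of panels, and one thick cable is cheaper than many thin ones.
Planning such a network thus combines a packing problem with economies of
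scale.

Both aspects have been studied before. Edge costs that depend on the flow go
back to Gilbert~\cite{gilbert}; see Volz et al.~\cite{volz} for the case of a
single sink. Layers with capacities appear in the cable layout problem of
Gritzbach, Stampa and Wolf~\cite{gritzbach}, where the components are chosen
from given candidate positions.

Bl\"asius, Cs\"ore, G\"ottlicher, Schmidt and Yi~\cite{flamecast} combine
layers and capacities with freely placed Steiner vertices in the
\textsc{Flow-weighted Layered Metric Euclidean Capacitated Steiner Tree}
(\flamecast) problem. Each of $n$ sources has to reach a sink through at most
$\lambda$ Steiner vertices, and an edge used by $\ell$ sources costs
$\ell^\alpha$ times its length; Section~\ref{sec:prelim} has the details. They
solve the cases $\lambda=0$ and $\alpha=1$ in polynomial time, and their main
result is that all other cases are NP-hard to approximate within a factor
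$1+\Theta_\alpha(1/n)$. Its proof builds gadgets for \textsc{Planar Monotone
3-SAT} and then follows the cost of a layout through four kinds of local
modifications. For sources on a circle, they reduce from \textsc{3-Partition},
with one analysis for constant $\alpha$ and another for $\alpha$ tending
quickly to $1$. Exponents that tend slowly to $1$ remain open there. They also
give approximation algorithms for special instances with one sink, which we do
not revisit.

\paragraph{Results}
We prove that for $\lambda\geq1$, $\alpha\in[0,1)$ and every fixed
$\varepsilon>0$, approximating \flamecast within $1+(1-\alpha)/n^\varepsilon$
is NP-hard on circular instances (Theorem~\ref{thm:main}). This implies all
hardness theorems of~\cite{flamecast} (Corollaries~\ref{cor:general}
and~\ref{cor:circular}) and covers the open range of exponents; see
Table~\ref{tab:results}. As in those theorems, the capacities and the number of
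sinks are not bounded. The only result that we use without proof is the strong
NP-hardness of \textsc{3-Partition}.

\begin{table}[ht]
\centering
\caption{Factors that are NP-hard to achieve for $\lambda\geq1$ and
$\alpha<1$. A factor of $1$ refers to the exact problem.}
\label{tab:results}
\medskip
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{llll}
\toprule
Positions & Exponent & Bl\"asius et al.~\cite{flamecast} & Theorem~\ref{thm:main}\\
\midrule
general & any & $1+\frac{1+6^\alpha-7^\alpha}{14^\alpha n}$
  & $1+\frac{1-\alpha}{n^\varepsilon}$\\
circular & constant & $1+\frac1{n^2}$ & $1+\frac{1-\alpha}{n^\varepsilon}$\\
circular & tends slowly to $1$ & open & $1+\frac{1-\alpha}{n^\varepsilon}$\\
circular & $\alpha\geq\log_n(n-1+\cos\frac\pi n)$ & $1$
  & $1+\frac{1-\alpha}{n^\varepsilon}$\\
\bottomrule
\end{tabular}
\end{table}

The closest earlier argument is the circular reduction
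in~\cite[Section~5.1]{flamecast}. From that paper we take the encoding of the
numbers as groups of sources around the sinks, the large common offset in the
group sizes, the canonical layouts, and the use of capacity $1$ for additional
layers. We change two things. First, every group almost exhausts the capacity
of a Steiner vertex. It is then this capacity that keeps the groups apart,
whatever $\alpha$ is. Second, we bound $\ell^\alpha$ from below by a quadratic
function, after which $\alpha$ plays no further role. What remains is a
counting argument that applies to every valid layout. It needs no gadgets, no
local modifications and no facts about optimal positions of Steiner vertices.

The tools are standard. The quadratic bound is Bernoulli's inequality, in the
form that compares Tsallis entropy with the Gini index, and the term
$n^\varepsilon$ comes from polynomial padding. Clusters of unit demands around
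a hub also encode \textsc{3-Partition} in recent work on the airports and
railways problem~\cite{airports}. Like~\cite{clusterings}, we inspect the
returned solution instead of comparing irrational costs.

\section{Preliminaries}
\label{sec:prelim}

In a rooted forest, the \emph{layer} of a vertex is the number of edges between
it and its root. The \emph{load} $\ell(v)$ counts the leaves in the subtree of
$v$, and the edge $e$ from $v$ to its parent has load $\ell(e)=\ell(v)$. Once
the vertices have positions in the plane, $\dist(u,v)$ is their Euclidean
distance and $\len(e)$ is the length of the edge $e$.

\paragraph{Problem Definition}
An instance of \flamecast with $\lambda$ \emph{intermediate layers} specifies
$n$ \emph{sources} and some \emph{sinks}, all at given and not necessarily
distinct points of the plane, integer \emph{capacities}
$c_0\geq\dots\geq c_{\lambda+1}\geq1$, and an exponent $\alpha\in[0,1]$. A
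\emph{topology} is a rooted forest with no layer beyond $\lambda+1$ whose
leaves are exactly the sources and whose roots are sinks. Its other vertices
are \emph{Steiner vertices}, and choosing positions for them turns the topology
into a \emph{layout}. Both are called \emph{valid} if every vertex in layer $i$
has load at most $c_i$, for all $i$. We look for a valid layout $L$ that
minimizes
\[
  \cost(L)=\sum_e \len(e)\,\ell(e)^\alpha .
\]

\paragraph{Circular Instances}
A \emph{group} consists of all sources at one point. An instance is
\emph{circular} if its sources lie on the unit circle and its sinks at the
origin. It is \emph{group-equally-spaced} if, in addition, the groups form a
regular polygon. In that case, the position of a source is specified by the
index of its corner.

\section{Structural Properties of Valid Layouts}
\label{sec:structure}

Throughout this section, $L$ is a valid layout of a circular instance with
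$\lambda\geq1$, $c_1=K$ and $c_2=\dots=c_{\lambda+1}=1$. We define the
\emph{waste} of $L$ as
\[
  W(L)=\sum_e \len(e)\,\ell(e)\,\bigl(K-\ell(e)\bigr).
\]
Thus, each source pays for the unused capacity along its path to the sink. The
waste does not depend on $\alpha$, but it bounds the cost for every $\alpha$.

\begin{lemma}
\label{lem:cost}
We have $\cost(L)\geq K^{\alpha-1}\bigl(n+(1-\alpha)\,W(L)/K\bigr)$.
\end{lemma}
\begin{proof}
The convex function $x^{\alpha-1}$ lies above its tangent $1+(1-\alpha)(1-x)$
at $x=1$. Substituting $x=\ell/K$ and multiplying by $K^{\alpha-1}\ell$ gives
\[
  \ell^\alpha\geq K^{\alpha-1}\bigl(\ell+(1-\alpha)\,\ell\,(K-\ell)/K\bigr).
\]
Sum this over all edges, weighted by their lengths. The sum
$\sum_e\len(e)\ell(e)$ is the total length of the $n$ paths from the sources to
their sinks, so it is at least $n$.
\end{proof}

For a source $s$, let $v_s$ be the vertex in layer $1$ on its path to the sink.
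If $s$ is a child of a sink, then $v_s=s$. The next lemma splits the waste into
a part that depends only on loads and a part that measures distances.

\begin{lemma}
\label{lem:waste}
With $v$ ranging over the vertices in layer $1$ and $s$ over the sources,
\[
  W(L)\geq\sum_v \ell(v)\bigl(K-\ell(v)\bigr)
        +\sum_s\bigl(\ell(v_s)-1\bigr)\dist(s,v_s).
\]
\end{lemma}
\begin{proof}
Let $b=\ell(v_s)\leq K$ and $d=\dist(s,v_s)$. The path from $s$ to $v_s$ has
load $1$ and length at least $d$. The edge from $v_s$ to the sink has load $b$
and length at least $1-d$. Hence $s$ pays at least
$(K-1)d+(K-b)(1-d)=(K-b)+(b-1)d$. Now sum over all sources.
\end{proof}

\section{Complexity}

We first prove hardness for circular instances and then recover the statements
of~\cite{flamecast}.

\subsection{Hardness of Circular Instances}

\paragraph{3-Partition}
An instance $Z$ consists of a target $t$ and $m=3k$ positive integers
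$z_1,\dots,z_m\leq t$ with sum $kt$. A solution divides them into $k$ triples
of sum $t$. Deciding whether a solution exists is NP-hard even if all numbers
are written in unary~\cite[Problem~SP15]{garey}.

\paragraph{Reduction}
Let $M$ be a positive integer, to be chosen at the end, and set
\[
  \tau=Mt, \qquad K=m^2t^2M, \qquad\text{so that}\qquad M\leq\tau\leq K/4 .
\]
The circular instance $I_Z$ has $k$ sinks and groups $A_1,\dots,A_m$, with
\[
  |A_i|=K-Mz_i,\qquad c_0=3K-\tau,\qquad c_1=K,\qquad
  c_2=\dots=c_{\lambda+1}=1 .
\]
The exponent $\alpha\in[0,1)$ is arbitrary. The groups may be placed at any
points of the unit circle with pairwise distance at least $2/m$. One choice is
a regular $m$-gon, whose sides have length $2\sin(\pi/m)\geq4/m$. A choice with
rational coordinates is given by the points $p(u)=(1-u^2,2u)/(1+u^2)$ for
$u=2i/m-1$ and $i=1,\dots,m$, because for $u,u'\in[-1,1]$,
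\[
  \dist(p(u),p(u'))=\frac{2|u-u'|}{\sqrt{(1+u^2)(1+u'^2)}}\geq|u-u'| .
\]
The number of sources is $n=mK-k\tau=kc_0$.

\paragraph{Canonical Layout}
In a \emph{canonical} layout, each group is collected by its own Steiner
vertex, which lies at the position of the group and is a child of a sink. We
compare all costs with
\[
  B=K^{\alpha-1}\bigl(n+(1-\alpha)k\tau\bigr)\leq mK^\alpha .
\]

\begin{lemma}
\label{lem:yes}
If $Z$ has a solution, then $I_Z$ has a valid layout of cost at most $B$.
\end{lemma}
\begin{proof}
Take the canonical layout with one sink for each triple. It is valid, as every
sink has load $3K-Mt=c_0$ and $|A_i|\leq K$. The concave function $x^\alpha$
lies below its tangent at $K$, so group $A_i$ costs
\[
  (K-Mz_i)^\alpha\leq K^{\alpha-1}(K-\alpha Mz_i)
  =K^{\alpha-1}\bigl(|A_i|+(1-\alpha)Mz_i\bigr).
\]
These bounds sum to $B$.
\end{proof}

\paragraph{Correctness of the Reduction}
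Let $L$ be any valid layout of $I_Z$. Since $n=kc_0$, every sink has load
exactly $c_0>2K$ and thus at least three children. We call its three children
of largest load \emph{main} vertices, breaking ties arbitrarily. This gives $m$
main vertices in total. A source $s$ is \emph{regular} if $v_s$ is a main
vertex and $\dist(s,v_s)<1/m$, and it is \emph{stray} otherwise. We show that a
layout with few stray sources reveals a solution, while a layout with many of
them is expensive.

\begin{lemma}
\label{lem:few}
Suppose that $L$ has fewer than $M$ stray sources. Then for each $i$, the tree
of one sink contains more than half of $A_i$, and assigning $z_i$ to this sink
solves $Z$.
\end{lemma}
\begin{proof}
As $|A_i|\geq K-\tau\geq3M$, more than half of each group is regular. Regular
sources with the same main vertex have distance less than $2/m$, so they belong
to the same group. There are $m$ groups and only $m$ main vertices. Hence the
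regular sources of each group use exactly one main vertex, and this matches the
groups with the main vertices. In particular, the assignment is well defined
and gives three numbers to each sink.

Let $\sigma$ be the sum of such a triple. Its three groups have $3K-M\sigma$
sources, and fewer than $M$ of them are missing from the tree of the sink. Thus
$3K-M\sigma-M<c_0=3K-Mt$, that is, $\sigma\geq t$. The $k$ sums add up to $kt$,
so all of them equal $t$.
\end{proof}

\begin{lemma}
\label{lem:many}
If $L$ has at least $M$ stray sources, then
$\cost(L)\geq\bigl(1+\frac{1-\alpha}{6m^4t^2}\bigr)B$.
\end{lemma}
\begin{proof}
Let $b_1\geq b_2\geq\cdots$ be the loads of the children of one sink, and let
$r=\sum_{i\geq4}b_i$. The nonnegative numbers $K-b_1$, $K-b_2$ and $K-b_3$ sum
to $\tau+r$, which implies
\begin{equation}
  \label{eq:third}
  b_3\geq K-\tau-r .
\end{equation}
Using $b_i\geq b_3$ for $i\leq3$, then $K-b_i\geq K-b_3$ for $i\geq4$, and
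finally \eqref{eq:third}, we get
\[
  \sum_i b_i(K-b_i)\geq b_3(\tau+r)+r(K-b_3)=b_3\tau+Kr\geq(K-\tau)(\tau+r).
\]
Let $R$ be the sum of $r$ over all sinks. It counts the sources $s$ for which
$v_s$ is not a main vertex. By Lemma~\ref{lem:waste}, we have
$W(L)\geq(K-\tau)k\tau+X$, where
\[
  X=(K-\tau)R+\sum_s\bigl(\ell(v_s)-1\bigr)\dist(s,v_s).
\]

We claim that $X\geq MK/(2m)$. Each of the $R$ sources just mentioned
contributes at least $K-\tau\geq K/2$, which suffices if $R\geq M$. If $R<M$,
then \eqref{eq:third} gives $\ell(v)-1\geq K-\tau-M\geq K/2$ for every main
vertex $v$. Each remaining stray source has distance at least $1/m$ from its
main vertex and so contributes at least $K/(2m)$. This proves the claim.

Since $k\tau^2/K=M/(3m)$, we obtain $W(L)/K\geq k\tau+M/(6m)$. By
Lemma~\ref{lem:cost},
\[
  \cost(L)-B\geq(1-\alpha)\,K^{\alpha-1}\frac{M}{6m}
  =\frac{1-\alpha}{6m^4t^2}\,mK^\alpha
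  \geq\frac{1-\alpha}{6m^4t^2}\,B. \qedhere
\]
\end{proof}

The factor in Lemma~\ref{lem:many} does not depend on $M$, whereas $n$ grows
with $M$. Choosing $M$ large therefore gives our main result. In the
statements below, $\alpha$ may be a constant or any polynomial-time computable
function of the rest of the instance.

\begin{theorem}
\label{thm:main}
Fix $\lambda\geq1$ and $\varepsilon>0$, and let $\alpha\in[0,1)$. It is NP-hard
to approximate \flamecast with $\lambda$ intermediate layers within a factor of
$1+(1-\alpha)/n^\varepsilon$. This holds for group-equally-spaced circular
instances, and also for circular instances with rational coordinates. It holds
even if the algorithm only has to return the topology of such an approximate
layout.
\end{theorem}
\begin{proof}
Given $Z$ in unary, choose a polynomially bounded integer
$M\geq(6m^4t^2)^{1/\varepsilon}$ and construct $I_Z$ in polynomial time. Then
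$n^\varepsilon>M^\varepsilon\geq6m^4t^2$. Run the approximation algorithm on
$I_Z$. Accept if assigning each $z_i$ to the sink that serves more than half of
$A_i$ is well defined and solves $Z$. This test uses only the topology, and it
never accepts a no-instance.

If $Z$ has a solution, then by Lemma~\ref{lem:yes} the returned topology has a
valid layout of cost at most
\[
  \Bigl(1+\frac{1-\alpha}{n^\varepsilon}\Bigr)B
  <\Bigl(1+\frac{1-\alpha}{6m^4t^2}\Bigr)B .
\]
This layout has fewer than $M$ stray sources by Lemma~\ref{lem:many}, so we
accept by Lemma~\ref{lem:few}.
\end{proof}

\subsection{Recovering the Earlier Bounds}

The bound for general positions in~\cite[Section~4.2]{flamecast} has a
parameter $g\geq7$, the size of the smallest group. Table~\ref{tab:results}
shows the case $g=7$.

\begin{corollary}
\label{cor:general}
Fix integers $\lambda\geq1$ and $g\geq7$, and let $\alpha\in[0,1)$. It is
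NP-hard to approximate \flamecast with $\lambda$ intermediate layers within
$1+\frac{1+(g-1)^\alpha-g^\alpha}{n(2g)^\alpha}$, also on instances whose
smallest group has exactly $g$ sources.
\end{corollary}
\begin{proof}
Concavity gives $g^\alpha-(g-1)^\alpha\geq\alpha g^{\alpha-1}$, and the
weighted AM--GM inequality gives
$1\leq(1-\alpha)g^\alpha+\alpha g^{\alpha-1}$. So the numerator is at most
$(1-\alpha)g^\alpha$, the factor is at most $1+(1-\alpha)/n$, and
Theorem~\ref{thm:main} applies with $\varepsilon=1$.

To prescribe the smallest group, take $M\geq g$ in the proof of that theorem,
and add $g$ sources and one sink at the point $(3mK,0)$. They can be connected
at no cost. For a yes-instance, an approximate layout thus costs at most
$2B\leq2mK<3mK-1$, so none of its trees reaches both this point and the unit
disk. Removing the new tree leaves a valid layout of $I_Z$ within the cost
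bound used in that proof.
\end{proof}

The results for circular instances in~\cite[Section~5.1]{flamecast} are special
cases of the following statement.

\begin{corollary}
\label{cor:circular}
On group-equally-spaced circular instances with $\lambda\geq1$ intermediate
layers, \flamecast is NP-hard for $\alpha\in[0,1)$, however fast or slowly
$\alpha$ tends to $1$. For constant $\alpha\in[0,1)$, it is NP-hard to
approximate within $1+1/n^2$.
\end{corollary}
\begin{proof}
The first claim is contained in Theorem~\ref{thm:main}. For the second, take
$\varepsilon=1$ and $M\geq1/(1-\alpha)$ in its proof. Then
$1/n^2\leq(1-\alpha)/n$.
\end{proof}

\subsection{Discussion}

The circular reductions in~\cite{flamecast} show that canonical layouts are
cheapest even when the capacities are ignored. As explained
in~\cite[Section~5.1.3]{flamecast}, this approach is obstructed for
intermediate exponents, where neighboring groups may profit from sharing an
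edge. In $I_Z$, a Steiner vertex that serves a whole group has room for at most
$\tau$ further sources. All that can be gained by shifting such small numbers
of sources is absorbed by the term $k\tau^2/K$ in Lemma~\ref{lem:many}, and the
choice of $K$ makes this term smaller than the penalty for stray sources.

Our argument therefore relies on the capacity $c_1$, and its capacities grow
polynomially with the instance. The planar construction in~\cite{flamecast}
gets by with constant capacities. This feature is not part of the theorems
stated there, and our reduction does not reproduce it.

\section{Conclusion}

One reduction from \textsc{3-Partition} yields the hardness theorems
of~\cite{flamecast} for all $\lambda\geq1$ and $\alpha<1$, with the larger
factor $1+(1-\alpha)/n^\varepsilon$. Its analysis uses the geometry only
through the triangle inequality. The factor still tends to $1$, so we rule out
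a fully polynomial approximation scheme for constant $\alpha<1$ (unless
$\mathrm{P}=\mathrm{NP}$), but not a polynomial one. Moreover, the reduction
needs many sinks, and it says nothing about circular instances with a single
sink.

\end{document}
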